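# Analysis of KNN Information Estimators in High Dimensions: The Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of entropy and mutual information based on $k$ nearest neighbor (kNN) distances are often applied to data with many coordinates. Their known convergence rates fix the dimension $d$ and leave its effect inside unspecified constants. In this paper we find the minimax error, including its leading constant, when $d$ grows. For densities on the unit cube with Fisher information at most $J$, the minimax root mean square error with $N$ samples is asymptotic to $JN^{-2/d}/(8\pi e^2)$ over an explicit range of $J$ and $N$. The formula becomes logarithmic when the error exceeds $1/4$ nat per coordinate. The result holds for both entropy and mutual information, extends to unbounded support, and is attained by truncated Kozachenko–Leonenko (KL) estimators after a deterministic shift. Its proof rests on a new local form of Stam's inequality. We also bound the error of the Kraskov–Stögbauer–Grassberger (KSG) estimator in every dimension with an absolute constant, and show that the original KL estimator needs superexponentially many samples for every log-concave density.

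## I. Introduction

Entropy and mutual information are used to select features, test independence and study learned representations. In these tasks the distribution is known only through samples, and the samples usually have many coordinates. The number of samples required, as a function of the dimension, is therefore a basic question.

For discrete distributions, the minimax error is known up to constant factors as the alphabet grows [4], [5]. For continuous distributions there are three main approaches. The first uses histograms [6]. The second estimates the density and corrects the plug-in value, which gives the optimal rate over Lipschitz balls [7]. The third works directly with kNN distances. Its standard representatives are the KL entropy estimator [2] and the KSG mutual information estimator [3], and it is the subject of this paper.

In fixed dimension, the KL estimator and its variants are known to be root-$N$ consistent, efficient or nearly minimax under various conditions [8]–[10]. The first rate for KSG was obtained in [11]. The closest work to ours is that of Zhao and Lai [1]. Under a bounded Hessian and a tail assumption, they showed that a truncated KL estimator is minimax up to logarithmic factors, and they bounded the bias of KSG. They also proposed analyzing KSG in Sobolev spaces. These rates contain constants that depend on $d$. Since the error decays roughly as $N^{-2/d}$, an unknown factor of two in the error is an unknown factor of $2^{d/2}$ in the sample size.

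Less is known when the problem grows with $N$. Sharp minimax results exist for Gaussian distributions [12]. Estimating the entropy of a Gaussian convolution requires a sample size exponential in $d$ [13]. KSG requires a sample size exponential in the mutual information [14], and its limiting bias at that scale was recently computed for a Gaussian channel of fixed dimension [15]. We make the following contributions.

Firstly, we find the exact minimax error. Consider densities with Fisher information at most $2\pi eKd$ that satisfy the tail assumption of [1], and define
$$
\theta=KN^{-2/d},\qquad 
\Phi(\theta)=\begin{cases}\theta/(2e),&\theta\le e,\\ \tfrac12\ln\theta,&\theta\ge e.\end{cases}\tag{1}
$$
Suppose that $d,K\to\infty$, $\ln N=o(d^2)$, and $\theta$ has a positive limit. We prove that the minimax root mean square error is asymptotic to $\frac d2\Phi(\theta)$, and that a shifted, truncated KL estimator attains it. The same value holds for the mutual information between vectors of comparable dimensions. To our knowledge, no exact minimax constant was previously known for these functionals in a regime where the parametric rate is unattainable.

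Secondly, we analyze the unmodified KSG estimator over the same Sobolev classes. The bound holds in every dimension with an absolute constant. Together with our lower bound, it shows that $d^{(1/2+o(1))d}$ samples are necessary and sufficient for a fixed additive error, and that KSG achieves this without tuning.

Thirdly, we show that for the original KL estimator, superexponential cost is not only a worst-case phenomenon. It needs at least $d^{(1/4-o(1))d}$ samples for every log-concave density, with any norm and any $k$.

Section II treats entropy and Section III treats mutual information. Section IV considers heavy tails, and Section V concludes. The main text gives outlines, and the appendices give full proofs.

Throughout, $C$ is an absolute constant that may change from line to line. For a random variable $\xi$ and an event $\mathcal A$, we write $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$ and $\mathbb E[\xi;\mathcal A]=\mathbb E[\xi\mathbf 1_{\mathcal A}]$.

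## II. KL Entropy Estimator

Let $X\in\mathbb R^d$ have pdf $f$ and entropy $h=-\int f\ln f$. Given $N>k$ i.i.d. samples, let $\epsilon(i)$ be the distance from the $i$-th sample to its $k$-th nearest neighbor. Let $v(r)=c_dr^d$ be the volume of the open ball $B(x,r)$, and let $\psi$ be the digamma function. The truncated KL estimator [1], [8] is
$$
\hat h=\psi(N)-\psi(k)+\frac1N\sum_{i=1}^N\ln v(\rho(i)),\qquad \rho(i)=\min\{\epsilon(i),a_N\}.\tag{2}
$$
We use the Euclidean norm and choose $a_N$ so that $v(a_N)=1/N$. Taking $a_N=\infty$ gives the original estimator, denoted by $\hat h_0$.

The Fisher information of a function $g\ge0$ is $J(g)=4\int|\nabla\sqrt g|^2$. It is infinite unless $\sqrt g\in W^{1,2}(\mathbb R^d)$.

**Theorem 1.** *Suppose that, for some $K\ge1$ and $\tau\in(0,1]$,*

*(a) $J(f)\le 2\pi eKd$;*

*(b) $P(f(X)\le t)\le t^\tau$ for all $t>0$.*

*Let $G=1/\tau+d\ln(3K)$. Then*
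$$
\left\|\operatorname{dist}\big(\hat h-h,\,[0,d\Phi(\theta)]\big)\right\|_2\le C\left(d^{4/5}+\frac1\tau+\ln(kG)+\frac G{\sqrt N}\right).\tag{3}
$$

*Proof (Outline).* Negative errors are easily shown to be small. A large positive error occurs at $x$ when the kNN ball has much less mass than $f(x)$ predicts. We divide $f$ into pieces on which the density and the kNN radius are almost constant on the logarithmic scale. This adds little Fisher information. A piece with a large error then occupies a tiny fraction of every kNN ball centered on it. The main step is to show, with the sharp constant, that such a piece has large Fisher information. See Appendix A. ∎

Assumption (a) asks for one derivative in mean square, so $f$ need not be bounded or continuous. Assumption (b) is the tail assumption $P(f(X)\le t)\le\mu t^\tau$ of [1], with $\mu$ reduced to one by rescaling $X$. It holds for every $\tau$ if the support has volume at most one. By Stam's inequality, (b) forces $J(f)\ge2\pi ed\,e^{-2/(\tau d)}$. Thus $K$ measures roughness relative to the smoothest admissible density.

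The original estimator suffers from the dimension even for very regular distributions.

**Proposition 1.** *For every log-concave pdf on $\mathbb R^d$, every norm, and all $1\le k<N$,*
$$
\mathbb E\hat h_0-h\ge\frac d{24}\left(\frac kN\right)^{4/d}-\ln(28d).\tag{4}
$$
*Hence a bounded bias requires $N\ge k\,(d/(C\ln d))^{d/4}$ for large $d$.*

*Proof.* See Appendix B. ∎

We now show that the interval in (3) cannot be shortened by any estimator. Let $\mathcal F$ be the class of pdfs satisfying (a) and (b), and define
$$R_h=\inf_{\tilde h}\sup_{f\in\mathcal F}\|\tilde h-h\|_2 .$$
Fix $k$ and $\tau$, and let $N$ and $K$ depend on $d$ in such a way that
$$
d\to\infty,\quad N\ge d,\quad \ln N=o(d^2),\quad \theta=O(1),\quad \liminf K>1.\tag{5}
$$
In this regime the right side of (3) is $O(d^{4/5})$.

**Theorem 2.** *Under (5),*
$$
(1-o(1))\,\frac d2\,\Phi\!\left(\frac{K-1}{K}\,\theta\right)\le R_h\le\frac d2\Phi(\theta)+O(d^{4/5}).\tag{6}
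$$
*The estimator $\hat h-\frac d2\Phi(\theta)$ achieves the upper bound. If $d^{1/5}\theta\to\infty$, and either $K\to\infty$ or $\theta\ge e$, then*
$$R_h=(1+o(1))\,\frac d2\,\Phi(\theta).$$
*When $K\to\infty$, these statements remain true if $\mathcal F$ is restricted to pdfs supported on $[0,1]^d$.*

*Proof (Outline).* The upper bound is immediate from (3). For the lower bound, we spend the available Fisher information on a fraction $\alpha$ of the mass. This fraction is either spread almost uniformly or concentrated in slightly more than $N$ small clusters. Moment matching makes the two cases indistinguishable. Their entropies differ by about $\frac{\alpha d}2\ln(\theta/\alpha)$, whose maximum over $\alpha\le1$ is $d\Phi(\theta)$. See Appendix C. ∎

For $\theta\le e$ and $J=2\pi eKd$, the minimax error in Theorem 2 equals
$$\frac d2\Phi(\theta)=\frac{J\,N^{-2/d}}{8\pi e^2}.$$
For fixed $K$, concavity of $\Phi$ shows that the leading terms in (6) differ by a factor of at most $K/(K-1)$. For example, fix $\varepsilon<1/4$ with $4e\varepsilon<K-1$. The sample size needed for an error of $\varepsilon$ per coordinate then lies between
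$$\left(\frac{K-1}{4e\varepsilon}\right)^{d/2+o(d)}\quad\text{and}\quad\left(\frac{K}{4e\varepsilon}\right)^{d/2+o(d)}.$$

We now compare with related work. The rates in [1], [7], [9] identify the power of $N$ for fixed $d$, and Fisher information is used in [7] to control a smoothing bias. Theorem 2 is consistent with these rates, because $N^{-2/d}\sim N^{-2/(d+2)}$ under (5). It supplies the dependence on $d$ and the constant.

Our geometric step is related to Lieb's lower bound for the Dirichlet eigenvalue of a set that occupies a small part of every ball [17]. That bound corresponds to the function $\frac12\ln(1+\theta)$ in place of $\Phi(\theta)$, and so loses a factor of $e$ for small $\theta$.

## III. KSG Mutual Information Estimator

Let $Z=(X,Y)$ have pdf $f$ on $\mathbb R^d$, where $d=d_x+d_y$. Denote the marginal pdfs by $f_X$ and $f_Y$, and let $I=h(X)+h(Y)-h(Z)$.

**Assumption 1.** The pdf $f$ satisfies (a), and each of $f,f_X,f_Y$ satisfies (b).

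Let $R_I$ be the minimax root mean square error for $I$ under Assumption 1. We first determine this benchmark.

**Theorem 3.** *Suppose that (5) holds, $(\ln N)/d\to\infty$, and $\liminf\min\{d_x,d_y\}/d>0$. Then the lower bound in (6) holds for $R_I$. If also $K\to\infty$ and $d^{1/5}\theta\to\infty$, then*
$$R_I=(1+o(1))\,\frac d2\,\Phi(\theta).$$
*This value is attained by $\hat h(X)+\hat h(Y)-\hat h(Z)+\frac d2\Phi(\theta)$, and it is unchanged if $f$ must be supported on $[0,1]^d$.*

*Proof.* See Appendix C. ∎

The estimator in Theorem 3 uses the scale in (b) and the value of $K$. KSG uses neither. It is defined by
$$
\hat I=\psi(N)+\psi(k)-\frac1N\sum_{i=1}^N\big[\psi(n_x(i)+1)+\psi(n_y(i)+1)\big].\tag{7}
$$
Here all distances use the $\ell_\infty$ norm, and $\epsilon(i)$ is the kNN distance in the joint space. As in [3], $n_x(i)$ counts the indices $j\ne i$ with $\|x(j)-x(i)\|_\infty<\epsilon(i)$, and $n_y(i)$ is defined likewise.

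**Theorem 4.** *Let $d_x,d_y\ge1$ and $N\ge2k+3$. Suppose that Assumption 1 holds and*
$$w:=\big(K^{d/2}/N\big)^{\frac{2\tau}{\tau d+2}}\le\frac1{16}.$$
*Then*
$$
\|\hat I-I\|_2\le Ck\,w\ln N.\tag{8}
$$

*Proof (Outline).* We compare $\epsilon$ with the radius that would result if $f$ were locally constant. At this ideal radius, symmetry cancels the first-order bias. To control cubes with unusually small mass, we factor the uniform kernel into three-point averages and bound the contribution of each factor. The digamma terms are handled by an integration by parts. See Appendix D. ∎

Unlike [1], [11], Theorem 4 requires no pointwise bound on the densities or their Hessians. Under (5) we have $w\sim\theta$. Hence, in the setting of Theorem 3 and whenever $w\le1/16$, KSG is minimax within a factor $O((\ln N)/d)$. Substituting $N=d^{cd}$ in the two theorems gives a threshold.

**Corollary 1.** *Fix $K>1$, $\tau$, $k$ and $c>0$. Let $d\to\infty$ with $d_x$ and $d_y$ comparable, and let $N=\lceil d^{cd}\rceil$. If $c<1/2$, then $R_I\to\infty$. If $c>1/2$, the error of KSG tends to zero uniformly under Assumption 1.*

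## IV. Extension to Heavy Tailed Distributions

The constant in (8) does not depend on $\tau$. We may therefore let $\tau$ be of order $1/d$, which covers all distributions with finite variance.

**Corollary 2.** *Suppose that $J(f)<\infty$ and every coordinate of $Z$ has variance at most $\sigma^2$. Let $K=8\sigma^2J(f)/d$. For $N\ge\max\{2k+3,\,16^{d+1}K^{d/2}\}$,*
$$\|\hat I-I\|_2\le Ck\sqrt K\,N^{-1/(d+1)}\ln N.$$

*Proof.* Both $\hat I$ and $I$ are scale invariant, so we may take $\sigma^2=1/(16\pi e)$. Then (a) holds, and $K\ge1$ by the Cramér–Rao inequality. Let $u$ be one of the three pdfs, and let $n$ be its dimension. Chebyshev's inequality and $c_n\le(2\pi e/n)^{n/2}$ give
$$P(u\le t)\le\lambda^{-2}+t(\lambda^2/8)^{n/2}\qquad(\lambda>0).$$
For $t\le1$, the choice $\lambda^2=2t^{-2/(n+2)}$ makes this at most $t^{2/(n+2)}\le t^{2/(d+2)}$. Apply Theorem 4 with $\tau=2/(d+2)$. ∎

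For comparison, [1] obtains exponents approaching $4/(d+2)^2$ from second moments and a bounded Hessian. On unbounded supports, neither smoothness assumption implies the other.

## V. Conclusion

We have found the exact minimax constant for entropy and mutual information estimation in high dimensions under a Fisher information constraint, and have shown that truncated KL estimators attain it. We have also bounded the error of KSG over Sobolev classes in every dimension.

Some gaps remain. For bounded $K$ and $\theta<e$, our bounds differ by up to $K/(K-1)$. The remainder $d^{4/5}$ prevents Theorem 1 from giving a sharp constant in fixed dimension or at a fixed additive error. We also do not know whether the factor $\ln N$ in (8) can be replaced by $d$.

## Appendix A. Proof of Theorem 1: The Error of the KL Estimator

Let $m(\cdot)$ denote Lebesgue measure. The function $\Phi$ is increasing and concave, and
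$$
\Phi(t)\ge\tfrac12\ln t,\qquad \Phi'\le\tfrac1{2e},\qquad \Phi(ct)\le\Phi(t)+\tfrac12\ln c\quad(c\ge1).\tag{9}
$$

We use two standard facts. The first is Stam's inequality $J(g)\ge2\pi ed\,e^{-2h(g)/d}$ for a pdf $g$ [16]. Recall that $h(g)\le\ln m\{g>0\}$ and $c_d\le(2\pi e/d)^{d/2}$. By homogeneity, every $g\ge0$ with $m\{g>0\}\le v(s)$ satisfies
$$
J(g)\ge2\pi ed\,v(s)^{-2/d}\int g\ge\frac{d^2}{s^2}\int g.\tag{10}
$$

The second is the IMS localization formula [18]. Let $\chi_t$ be uniformly bounded, uniformly Lipschitz functions with $\int\chi_t^2\,dt=1$ on an open set carrying $g$. Then
$$
\int J(g\chi_t^2)\,dt=J(g)+4\iint g\,|\nabla\chi_t|^2\,dy\,dt.\tag{11}
$$
This follows by expanding $|\nabla(\chi_t\sqrt g)|^2$ and using $\int\chi_t\nabla\chi_t\,dt=0$. The index $t$ may also range over a finite set. We often use the window $\varphi(t)=\cos(\pi t/2)\mathbf 1(|t|<1)$, for which $\int\varphi^2=1$ and $4\int\varphi'^2=\pi^2$.

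Call $g\ge0$ *$(r,s)$-thin* if it vanishes outside a measurable set $A$ such that $m(A\cap B(x,r))\le v(s)$ for every $x\in A$.

**Lemma 1.** *Every $(r,s)$-thin pdf $g$ satisfies*
$$\ln(r/s)\le\Phi\big(r^2J(g)/d^2\big)+Cd^{-1/5}.$$

**Lemma 2 (local Stam inequality).** *Let $X$ have pdf $f$ and law $P$. Let $r:\mathbb R^d\to(0,a]$ be 1-Lipschitz, with $P(B(x,r(x)))\le\omega$ for all $x$. Then*
$$
\mathbb E\ln^+\frac{f(X)v(r(X))}{\omega}\le d\,\Phi\!\left(\frac{a^2J(f)}{d^2}\right)+Cd^{4/5}.
$$

We first deduce the theorem.

*1) Moments.* Apply (10) to $g=(\sqrt f-\sqrt t)_+^2$. We have $J(g)\le J(f)$, $m\{g>0\}\le1/t$, and $\int g\ge\frac14P(f(X)\ge4t)$. Therefore $P(f(X)\ge4t)\le4Kt^{-2/d}$. Together with (b), this gives
$$\|\ln f(X)\|_2\le CG,\qquad \|\ln^-f(X)\|_2\le C/\tau.$$

Put $T_i=\psi(N)-\psi(k)+\ln[v(\rho(i))f(X_i)]$. Then $\hat h-h$ differs from $N^{-1}\sum_iT_i$ by at most $CG/\sqrt N$ in $\|\cdot\|_2$. We drop the index $i$, and use $\ln(N/k)\le\psi(N)-\psi(k)\le1+\ln N$.

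*2) Negative errors.* We have $T\ge\min\{\ln f(X),\ln[Nv(\epsilon)f(X)]\}-\ln k$. For an integer $j$ and $t>0$, a union bound over the other samples gives
$$
\begin{aligned}
&P\big(Nv(\epsilon)f(X)\le e^{-t},\ e^j\le f(X)<e^{j+1}\big)\\
&\qquad\le Ne^{j+1}\iint f(x')\,\mathbf 1\big(Nv(|x-x'|)\le e^{-t-j}\big)\,dx\,dx'=e^{1-t}.
\end{aligned}
$$
Sum over $|j|\le Ge^{t/3}+1$, and use Chebyshev's inequality for the remaining $j$. This yields $P(Nv(\epsilon)f(X)\le e^{-t})\le CGe^{-2t/3}$. Hence $\|T^-\|_2\le C(1/\tau+\ln(kG))$.

*3) Positive errors.* Let $\omega=kG^2/N$ and
$$r(x)=\sup\{r\le a_N:P(B(x,r))\le\omega\}.$$
Inclusion of balls shows that $r$ satisfies the hypotheses of Lemma 2. Let $L=\ln^+(fv(r)/\omega)$, so that $0\le L\le\ln^+f$.

The variable $W=P(B(X,\epsilon))$ has the $\mathrm{Beta}(k,N-k)$ law and is independent of $X$. Thus $P(W>\omega)\le G^{-2}$. If $W\le\omega$, then $\rho\le r(X)$. Consequently,
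$$
T\le L(X)+1+\ln(kG^2)+\mathbf 1(W>\omega)\ln^+f(X).
$$
The last term has $\|\cdot\|_2$ norm at most $C$. The sample mean of $L$ is within $CG/\sqrt N$ of $\mathbb EL(X)$ in the same norm.

Stirling's formula gives $a_N^2J(f)/d^2\le(Cd)^{1/d}\theta$. By Lemma 2 and (9), $\mathbb EL(X)\le d\Phi(\theta)+Cd^{4/5}$. Averaging the bounds of steps 2 and 3 over the samples proves (3). ∎

### A. Proof of Lemma 1

Let $\kappa(r,s)$ be the infimum of $J(g)/d^2$ over $(r,s)$-thin pdfs. It is nondecreasing in $r$. Step 1 is a version of Lieb's localization [17]. Step 2 uses exponential test functions, as in Brooks' bound relating volume growth to the spectrum [19].

*1) A crude bound.* Let $b=r/(2\sqrt d)$ and $\chi_t(y)=\prod_ib^{-1/2}\varphi((y_i-t_i)/b)$ for $t\in\mathbb R^d$. Any two points of $\{\chi_t>0\}$ are at distance less than $r$. Thus each $g\chi_t^2$ lives on a set of volume at most $v(s)$. By (10) and (11),
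$$
\kappa(r,s)\ge s^{-2}-4\pi^2r^{-2}.\tag{12}
$$
Together with (9), this proves the lemma for bounded $d$. From now on, $d$ is sufficiently large and $\eta=d^{-1/5}$.

*2) A recursion.* For $0<s'<s$ and $r=r'+\ell+\Delta$ with $r',\ell,\Delta>0$, we claim that
$$
\kappa(r,s)\ge\min\left\{\kappa(r',s'),\ \frac1{s^2}-\frac{(1+\eta)^2}{\Delta^2}\Big(\ln\frac s{s'}+\frac2d\ln\frac2\eta\Big)^2\right\}-\frac{\pi^2}{d^2\ell^2}.\tag{13}
$$
Let $g$ be an $(r,s)$-thin pdf with associated set $A$. Define
$$
H=\{y:m(A\cap B(y,r'))>v(s')\},\qquad \alpha(y)=\tfrac\pi2\min\{1,\operatorname{dist}(y,H)/\ell\}.
$$
Put $g_1=g\sin^2\alpha$ and $g_2=g\cos^2\alpha$. By (11),
$$J(g_1)+J(g_2)\le J(g)+\pi^2/\ell^2 .$$
The function $g_1$ is $(r',s')$-thin, with set $A\setminus H$. Hence $J(g_1)\ge d^2\kappa(r',s')\int g_1$.

To treat $g_2$, define $\Lambda$ by $e^{\Lambda\Delta}=(2/\eta)(s/s')^{d/2}$, and set
$$
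\zeta(u)=\exp\big(\Lambda\min\{\Delta,(r-|u|)_+\}\big)-1,\qquad n(y)^2=\int_A\zeta(x-y)^2dx.
$$
If $\operatorname{dist}(y,H)<\ell$, then $m(A\cap B(y,r-\Delta))\ge v(s')$. For such $y$,
$$n(y)\ge(e^{\Lambda\Delta}-1)v(s')^{1/2}\ge n_0:=v(s)^{1/2}/\eta .$$
Use the partition $\chi_x(y)=\zeta(x-y)/\max\{n(y),n_0\}$, indexed by $x\in A$. Normalizing a vector removes the parallel component of its derivative. Also, $|\nabla\zeta(u)|\le\Lambda(\zeta(u)+1)\mathbf 1(|u|<r)$. For $y\in A$ with $\operatorname{dist}(y,H)<\ell$, thinness therefore gives
$$
\int_A|\nabla\chi_x(y)|^2dx\le\frac{\int_A|\nabla\zeta(x-y)|^2dx}{n(y)^2}\le\Lambda^2\Big(1+\frac{v(s)^{1/2}}{n(y)}\Big)^2\le\Lambda^2(1+\eta)^2 .
$$
Each $g_2\chi_x^2$ lives on $A\cap B(x,r)$, which has volume at most $v(s)$. By (10) and (11),
$$J(g_2)\ge\big(d^2/s^2-4\Lambda^2(1+\eta)^2\big)\int g_2 .$$
Adding the bounds for $g_1$ and $g_2$ proves (13).

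*3) Iteration.* Rescale so that $s=1$. We may assume that $r\ge1$. Put $\kappa=J(g)/d^2$ and $\kappa'=\kappa+\eta$. If $\kappa'e^{2\eta}\ge1$, then $\ln r\le\frac12\ln(\kappa r^2)+C\eta$, and (9) finishes the proof. Otherwise, define $y\in(0,\pi/2)$ by $\sin y=e^\eta\sqrt{\kappa'}$.

Let $s_j=e^{-\eta j}$, and let $M$ be the first index with $s_M\le\eta$. Set $r_M=9s_M$, and for $j<M$ set
$$
\ell_j=\eta^2s_j,\qquad \Delta_j=\frac{(1+\eta)^2\eta s_j}{\sqrt{1-\kappa's_j^2}},\qquad r_j=r_{j+1}+\ell_j+\Delta_j .
$$
By (12), $\kappa(r_M,s_M)\ge1/(2s_M^2)>\kappa'$. Since $\frac2d\ln\frac2\eta\le\eta^2$, the second entry of the minimum in (13) is at least $\kappa'$ at every step. The accumulated loss is
$$\sum_{j<M}\frac{\pi^2}{d^2\ell_j^2}\le\frac{C}{d^{2}\eta^{7}}=C\eta^3<\eta .$$
Thus $\kappa(r_0,1)>\kappa$, which forces $r<r_0$. Comparing $\Delta_j$ with an integral over $[s_j,e^\eta s_j]$, we obtain
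$$
r\le C\eta+(1+\eta)^2\int_0^{e^\eta}\frac{dt}{\sqrt{1-\kappa't^2}}\le u+C\eta,\qquad u:=\frac y{\sin y}\in\Big[1,\frac\pi2\Big].
$$

*4) Conclusion.* The Taylor series of $\ln(y/\sin y)$ in $y^2$ has positive coefficients. Hence $y^{-2}\ln u$ is at most its value at $y=\pi/2$. That value is at most $1/(2e)$, because $\ln t\le t^2/(2e)$ for all $t>0$. Therefore
$$\frac{\ln u}{u^2}\le\frac{\sin^2y}{2e}\le\frac\kappa{2e}+C\eta .$$
We now use the numerical fact $\pi/2<\sqrt e$. It gives $r\le\sqrt e$ for large $d$. The function $t^{-2}\ln t$ is increasing and Lipschitz on $[1,\sqrt e]$, so $r^{-2}\ln r\le\kappa/(2e)+C\eta$. Since $\kappa r^2\le e$, this yields $\ln r\le\Phi(\kappa r^2)+C\eta$. ∎

### B. Proof of Lemma 2

Let $\eta=d^{-1/5}$. For $t=(t_1,t_2)\in\mathbb R^2$, define
$$
f_t=\frac f{\eta^2}\,\varphi^2\Big(\frac{t_1-d^{-1}\ln f}\eta\Big)\varphi^2\Big(\frac{t_2-\ln r}\eta\Big),\qquad r_t=e^{t_2-\eta},\qquad v(s_t)=\omega e^{-d(t_1-\eta)} .
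$$
Then $\int f_t\,dt=f$, and $\sqrt{f_t}\in W^{1,2}$ by the chain rule. On $\{f_t>0\}$ we have $f\ge e^{d(t_1-\eta)}$ and $r\ge r_t$. The hypothesis on $r$ therefore shows that $f_t$ is $(r_t,s_t)$-thin. On the same set,
$$fv(r)/\omega\le e^{4\eta d}(r_t/s_t)^d .$$

The expansion used for (11) gives, almost everywhere,
$$
4\int|\nabla\sqrt{f_t}|^2dt=\Big(1+\frac{\pi^2}{\eta^2d^2}\Big)4|\nabla\sqrt f|^2+\frac{\pi^2f|\nabla r|^2}{\eta^2r^2}.
$$
Multiply by $r^2$ and integrate. Since $r_t\le r\le a$ on $\{f_t>0\}$ and $|\nabla r|\le1$,
$$
\int r_t^2J(f_t)\,dt\le\Big(1+\frac{\pi^2}{\eta^2d^2}\Big)a^2J(f)+\frac{\pi^2}{\eta^2}.
$$
Apply Lemma 1 to each normalized $f_t$, and average over $t$ with weights $\int f_t\,dx$. Jensen's inequality gives
$$
\frac1d\,\mathbb E\ln^+\frac{f(X)v(r(X))}\omega\le\Phi\Big(\frac1{d^2}\int r_t^2J(f_t)\,dt\Big)+C\eta .
$$
The lemma now follows from (9). ∎

## Appendix B. Proof of Proposition 1

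For log-concave $f$, the function $p\mapsto p^d\int f^p$ is log-concave [20, Theorem 2.9]. Taking the tangent to its logarithm at $p=1$ gives, for $0<\beta<1$,
$$
\ln\|f\|_{L^{1/(1-\beta)}}\le-\beta h+d[\beta+(1-\beta)\ln(1-\beta)],\qquad \sup f\le e^{d-h}.\tag{14}
$$

Put $n=N/k$ and $D=n^{-2/d}$. Let $X'$ be chosen uniformly among the $k$ nearest neighbors of a sample $X$. The pair $(X,X')$ has density at most $nf(x)f(x')$. Define
$$S(u)=\ln(nv(\|u\|))-h,\qquad b=\mathbb ES(X-X'),\qquad \mu=\mathbb E|S(X-X')| .$$
Then $b\le\mathbb E\hat h_0-h$. By (14), $P(S(X-X')\le-t)\le e^{d-t}$, so $\mu\le b+2d+2$.

The function $\gamma(u)=e^{-|S(u)|/\mu}/(2\mu v(\|u\|))$ is a pdf. With $b^*=b+\ln(2e\mu)$, it satisfies $-\mathbb E\ln\gamma(X-X')=b^*+h-\ln n$.

Let $\alpha,\beta,\lambda>0$ sum to one. We use the sharp Young inequality [21, Theorem 4.2] with exponents $1/(1-\alpha)$, $1/(1-\beta)$ and $1/(1-\lambda)$. Its constant is $e^{dY}$, where
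$$2Y=\sum_{t\in\{\alpha,\beta,\lambda\}}[t\ln t-(1-t)\ln(1-t)].$$
Together with Jensen's inequality, it gives
$$
\mathbb E\ln\big[f(X)^{-\alpha}\gamma(X-X')^{1-\lambda}\big]\le\ln n+dY+\ln\|f\|_{L^{1/(1-\beta)}} .
$$
Substituting (14) and rearranging,
$$
(1-\lambda)b^*/d\ge\tfrac\lambda2\ln D-Y-\beta-(1-\beta)\ln(1-\beta).
$$
The derivatives of $t\ln t$ give the three estimates
$$
\begin{aligned}
(\beta+\lambda)\ln(\beta+\lambda)-\beta\ln\beta&\ge\lambda(1+\ln\beta),\\
(1-\beta)\ln(1-\beta)+(1-\lambda)\ln(1-\lambda)-\alpha\ln\alpha&\ge-\beta\lambda/\alpha,\\
\beta+(1-\beta)\ln(1-\beta)&\le\beta^2/(2\alpha).
\end{aligned}
$$
Choose $\beta=D/((1+D)(2+D))$ and $\lambda=\beta D$, so that $\alpha=2/(2+D)$. Then
$$(1-\lambda)\frac{b^*}d\ge\frac{\beta D}2-\frac{\beta^2(1+D)}{2\alpha}=\frac{\beta D}4\ge\frac{D^2}{24}.$$
If $b\ge d$, then (4) is immediate. Otherwise $2e\mu\le28d$, and (4) follows. ∎

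## Appendix C. Proof of Theorems 2 and 3: Minimax Bounds

### A. Upper bounds

The upper bound of Theorem 2 follows from (3). For Theorem 3, recall that $J(f_X)+J(f_Y)\le J(f)$. Thus Theorem 1 applies to $X$ with parameter $(d/d_x)KN^{-2/d_x}=o(\theta)$, and likewise to $Y$. The two marginal errors are $o(d\Phi(\theta))+O(d^{4/5})$. Applying (3) to $Z$ completes the upper bound.

For the lower bounds we use Poisson sampling and moment matching, following [4], [5]. The priors must be chosen so that no constant factor is lost in the entropy gap. For Theorem 2, split the coordinates into two nearly equal blocks, of sizes $d_x$ and $d_y$.

### B. Building blocks

For some $\kappa_0$, each $\kappa\ge\kappa_0$, and each $n\in\{d_x,d_y\}$, we need pdfs $g_0,g$ and a probability measure $Q$ on $\mathbb R^n$ such that:

- $J(g_0)\le2\pi e\kappa_0n$ and $J(g)\le2\pi e\kappa n$;
- $h(g)\le-\frac n2\ln\kappa+o(d)$, $\ g\le(C\kappa)^{n/2}$, and $Q*g\le e^{o(d)}$;
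- the union of the supports of $g_0$ and $Q*g$ has volume at most one.

*General support.* Consider the pdf proportional to $(1-|x|^2/s^2)_+^q$, where $q=\lceil\sqrt n\rceil$. Beta integrals show that its Fisher information is $\frac q{q-1}n(n+2q)/s^2$ and that its maximum is at most $(1+n)^q/v(s)$.

Let $g$ be this pdf, with $s$ chosen so that $J(g)=2\pi e\kappa n$. Its support has volume $v(s)=\kappa^{-n/2}e^{o(n)}$, uniformly in $\kappa$. Let $\kappa_0=1+o(1)$ be the least value for which this volume is at most $1/2$ in both blocks, and let $g_0$ be the corresponding pdf. Finally, let $Q$ be uniform on $\lfloor1/(2v(s))\rfloor$ points that are more than $2s$ apart.

*Unit cube, when $\kappa\to\infty$.* Take $g_0=\prod_i2\sin^2(\pi x_i)$ on the cube, so that $\kappa_0=2\pi/e$. Cutting off a Gaussian smoothly and rescaling gives pdfs $\gamma_B$ on $[-B,B]$ with $J(\gamma_B)=1$ and $h(\gamma_B)\to\frac12\ln(2\pi e)$ as $B\to\infty$. These pdfs are uniformly bounded.

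Let $g$ be the product of $n$ copies of $\gamma_B$, scaled by $\sigma=(2\pi e\kappa)^{-1/2}$, with $B=\sigma^{-1/2}$. Let $Q$ be uniform on $[B\sigma,1-B\sigma]^n$.

From now on, $g_0$, $g$ and $Q$ denote the products over the two blocks.

### C. Two indistinguishable priors

Let $L=\lceil\ln N\rceil$, $p=\lceil\sqrt d\rceil$, and $u_j=(j/L)^{2p}/(4N)$ for $1\le j\le L$. The Lagrange weights $l_j=\prod_{i\ne j}(1-u_j/u_i)^{-1}$ satisfy $P(0)=\sum_jl_jP(u_j)$ for every polynomial $P$ of degree less than $L$. Their signs are $(-1)^{j-1}$. Since $|1-t^p|\ge|1-t|\max\{1,t\}^{p-1}$,
$$
|l_j|\le j^{2-2p}\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|^{-1}=j^{2-2p}\frac{2(L!)^2}{(L-j)!(L+j)!}\le2j^{2-2p}.
$$
Define probability measures
$$\nu_0\propto\delta_0+\sum_{j\text{ even}}|l_j|\delta_{u_j},\qquad \nu_1\propto\sum_{j\text{ odd}}|l_j|\delta_{u_j}.$$
Their moments of degree less than $L$ agree. Moreover, $\nu_0\{0\}\to1$ and $\nu_1\{0\}=0$.

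For $b\in\{0,1\}$, take a Poisson process of pairs $(x,u)$, $u>0$, with intensity $Q(dx)\nu_b(du)/u$. Set
$$
\Xi_b=\nu_b\{0\}\,Q+\sum_{(x,u)}u\,\delta_x .
$$
The total mass of $\Xi_b$ has mean one and variance at most $1/(4N)$. Let $\Pi_b$ be its normalization, with $\Pi_b=Q$ if $\Xi_b=0$.

Given $\Xi_b$, draw a Poisson process with intensity $2N\Xi_b$. By the marking theorem, its unconditional law is that of $\sum_{j\ge1}j\mathcal P_j$, where the $\mathcal P_j$ are independent Poisson processes with intensities $\mu_{b,j}Q$ and
$$
\mu_{b,j}=2N\int e^{-2Nu}\frac{(2Nu)^{j-1}}{j!}\,\nu_b(du).
$$
Expand the exponential, and use the matching moments and $2Nu\le1/2$. This gives
$$
\sum_j|\mu_{0,j}-\mu_{1,j}|\le2N\sum_{i+j>L}\frac{2^{1-i-j}}{i!\,j!}\le\frac{4N}{L!}\to0 .
$$
The two processes can therefore be coupled to agree with probability $1-o(1)$. Each has at least $N$ points with probability $1-o(1)$. Hence the unconditional laws of $N$ samples from $\Pi_0$ and from $\Pi_1$ are at total variation distance $o(1)$.

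### D. Separation of the functionals

Put
$$\theta'=(K-\kappa_0)N^{-2/d},\qquad \alpha=\min\{1,\theta'/e\},\qquad \kappa=\kappa_0+(K-\kappa_0)/\alpha .$$
If $\theta\ge e$, take instead $\alpha=1$, $\kappa=K$ and $\theta'=\theta$. In either case $e\le\kappa N^{-2/d}=O(1)$, and
$$\Gamma:=\frac d2\ln(\kappa N^{-2/d})\quad\text{satisfies}\quad\Gamma\ge d/2,\qquad\alpha\Gamma\ge d\Phi(\theta').$$
Consider the random pdfs $f_b=(1-\alpha)g_0+\alpha\,\Pi_b*g$. They satisfy (a), by convexity of $J$. Their joint and marginal supports have volume at most one, so they satisfy Assumption 1.

The number of atoms of $\Xi_1$ has mean at most $1/u_1=Ne^{o(d)}$. Therefore, with probability $1-o(1)$,
$$h(\Pi_1*g)\le h(g)+\ln N+o(d)\le-\Gamma+o(d).$$

For lower bounds on entropy, put $F=\Xi_b*g$, so that $\mathbb EF=Q*g$. The Mecke formula gives
$$
\mathbb E[F(z)\ln(1+F(z))]=\iint g(z-x)\,\mathbb E\ln\big(1+F(z)+ug(z-x)\big)\,Q(dx)\,\nu_b(du).
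$$
By Jensen's inequality,
$$
\mathbb E\int F\ln(1+F)\le\ln(1+\sup Q*g)+\nu_b\{u>0\}\ln(1+\sup g/N).\tag{15}
$$
Since $\sup g/N=e^{O(d)}$, the right side is $o(d)$ for $b=0$. Markov's inequality and concentration of the total mass give $h(\Pi_0*g)\ge-o(d)$ with probability $1-o(1)$.

Inequality (15) also holds in each block. Under the hypotheses of Theorem 3, the marginals of $g$ are at most $e^{O(d)}N^{\max\{d_x,d_y\}/d}\le N$ for large $d$. Hence, for both values of $b$, both marginal entropies of $\Pi_b*g$ lie in $[-o(d),0]$ with probability $1-o(1)$.

The entropy of a two-component mixture differs from the weighted mean of its component entropies by at most $\alpha\ln(e/\alpha)$. This is $o(\alpha d)$, because $\ln N=o(d^2)$. Thus, outside events of probability $o(1)$, the values of the functional under the two priors lie on opposite sides of a deterministic interval of length $(1-o(1))\alpha\Gamma$. This holds for $h$, and also for $I$ in the setting of Theorem 3.

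A sample from $f_b$ is obtained from a sample from $\Pi_b$ by a randomization that does not depend on $b$. The two data distributions are therefore at total variation distance $o(1)$. Clip any estimator to the interval above. Its distances to the two endpoints sum to the length of the interval. Its two Bayes absolute errors consequently sum to at least $(1-o(1))\alpha\Gamma$.

The minimax error is thus at least $(1-o(1))\frac d2\Phi(\theta')$. For general support, $\theta'\ge(1-o(1))\theta(K-1)/K$, and $\theta'=\theta$ if $\theta\ge e$. For the cube with $K\to\infty$, we have $\theta'\sim\theta$. This proves all the lower bounds. ∎

## Appendix D. Proof of Theorem 4: The Error of the KSG Estimator

Put $a=2\sqrt{w/K}$ and $\mathcal E=kw\ln N$. The definition of $w$ gives
$$
\ln N=\frac d2\ln\frac Kw+\frac1\tau\ln\frac1w,\qquad a^2J(f)\le Cdw.\tag{16}
$$
In particular, $kdw\ln(1/w)$ and $w/\tau$ are at most $C\mathcal E$.

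Let $Z$ be the first sample. Let $u$ denote any of $f,f_X,f_Y$, regarded as a function of $z$, and let $d_u$ be its dimension. With $U$ uniform on $[-1,1]^d$, define
$$
u_r(z)=\mathbb E\,u(z+rU),\qquad F_u(r)=(2r)^{d_u}u_r(Z),\qquad \ell_u(r)=\ln\frac{u_r(Z)}{u(Z)} .
$$
Thus $F_u(r)$ is the mass of a cube. The variable $W=F_f(\epsilon)$ is independent of $Z$ and has the $\mathrm{Beta}(k,N-k)$ pdf $\beta$. This pdf satisfies $\beta(t)\le N$ and $t\beta(t)\le k$.

Define
$$
D_u=\ln\frac{F_u(\epsilon)}{(2\min\{\epsilon,a\})^{d_u}u(Z)},\qquad \Delta_x=\psi(n_x+1)-\psi(N)-\ln F_{f_X}(\epsilon),
$$
and define $\Delta_y$ likewise. As in [1], the truncation is used only in the analysis. Since $\mathbb E\ln W=\psi(k)-\psi(N)$,
$$
\mathbb E\hat I-I=\mathbb E\big[D_f-D_{f_X}-D_{f_Y}-\Delta_x-\Delta_y\big].\tag{17}
$$
We show that each of the five expectations, and the standard deviation of $\hat I$, is at most $C\mathcal E$ in absolute value.

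### A. Local averages

Let $q(z,s)$ be the sum of five terms of the form $u(z)^{-1}\mathbb E|V\cdot\nabla\sqrt u(z+sU)|^2$. Three of them have $V=U$, one for each $u$. The other two have $u=f$, with $V=(U_x,0)$ or $V=(0,U_y)$. Put
$$\Lambda_b^2=b\int_0^bq(Z,s)\,ds,\qquad\Lambda=\Lambda_a .$$
Fubini's theorem gives $\mathbb E\Lambda_b^2\le b^2J(f)/4$. Almost surely, for all $r\le b$,
$$
\mathbb E_U\big(\sqrt{u(Z+rU)}-\sqrt{u(Z)}\big)^2\le u(Z)\Lambda_b^2 .\tag{18}
$$
For smooth $\sqrt u$, this follows by integrating along the segment and using the Cauchy–Schwarz inequality. The general case follows by approximation in $W^{1,2}$.

By (18), $|e^{\ell_u(r)/2}-1|\le\Lambda_b$. Since $u\in W^{1,1}$ on its own space, $u_r$ is continuously differentiable in $r>0$, with $|\partial_ru_r|\le2(u_r\,u\,q)^{1/2}$. Consequently,
$$
\Lambda_b\le\tfrac14\quad\Longrightarrow\quad\sup_{r\le b}|\ell_u(r)|\le3\Lambda_b,\qquad\int_0^b|\ell_u'|\,dr\le3\Lambda_b .\tag{19}
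$$
Let $\ell_{f,x}'$ be the derivative of $\ell_f$ when only the $x$-radius of the cube varies. It obeys the same integral bound, as does $\ell_{f,y}'$.

The next lemma bounds the Donsker–Varadhan functional [22] of the uniform kernel, uniformly in the dimension.

**Lemma 3.** *If $g\ge0$, $J(g)<\infty$, and $u$ is any positive function with $\ln u$ bounded, then*
$$\int g\ln(u/u_r)\le r^2J(g)/3 .$$

*Proof.* We first show that, for $A,B\ge0$ and $t>0$,
$$
-A\ln\frac{1+2t}3-B\ln\frac{1+2/t}3\le5(\sqrt A-\sqrt B)^2.\tag{20}
$$
By symmetry we may assume $t\le1$. Put $x=-\ln\frac{1+2t}3$ and $y=\ln\frac{1+2/t}3$. Then $0\le x\le\min\{\ln3,\frac23|\ln t|\}$, and
$$y-x=\ln\big(1+\tfrac29(t+t^{-1}-2)\big)\ge\ln(1+x^2/2)\ge x^2/3 .$$
It follows that $(5-x)(5+y)\ge25$, which implies (20).

Let $Tu(z)=\frac13[u(z-se_i)+u(z)+u(z+se_i)]$. With $t_\pm=u(z\pm se_i)/u(z)$, concavity gives
$$\ln\frac{Tu}u\ge\frac12\ln\frac{1+2t_+}3+\frac12\ln\frac{1+2t_-}3 .$$
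Integrate against $g$, shift the variable in the second term, and apply (20). The result is
$$\int g\ln(u/Tu)\le\frac52s^2\int|\partial_i\sqrt g|^2 .$$

Applying these operators for $1\le i\le d$ and $s=2r3^{-j}$, $1\le j\le n$, transforms $u_{r3^{-n}}$ into $u_r$. The logarithms telescope, so $\int g\ln(u_{r3^{-n}}/u_r)\le\frac5{16}r^2J(g)$. Let $n\to\infty$, using Lebesgue differentiation and bounded convergence. ∎

Define the ideal radii $R_t$ by $(2R_t)^df(Z)=e^tW$. Let $\Psi(\ell)=e^\ell-1-\ell$, and note that $\Psi(\ell)\ge|\ell|/e$ for $|\ell|\ge1$.

**Lemma 4.** *Let $R=R_t$ for some real $t$, or let $R=a$. Then*
$$\big|\mathbb E[\ell_u(R);R\le a]\big|+\mathbb E[\Psi(\ell_u(R));R\le a]\le Ckdw .$$

*Proof.* The pair $(Z,R_t)$ has pdf $g^r(z)=f(z)(d/r)\,\omega\beta(\omega)$, where $\omega=e^{-t}(2r)^df(z)$. Its square root is a Lipschitz function of $\sqrt f$. The chain rule and the Beta moments give
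$$
\int_0^\infty J(g^r)\,dr=J(f)\,\mathbb E\Big(1+k-\frac{(N-k-1)W}{1-W}\Big)^2=J(f)\Big(1+\frac{k(N-1)}{N-k-2}\Big)\le3kJ(f).
$$

Write $A=u(Z)$, $B=u(Z+RU)$ and $\vartheta=(B-A)/(B+A)$. Then
$$\vartheta^2\le\frac BA-1-2\vartheta=\frac{(B-A)^2}{A(A+B)}\le\frac{2(\sqrt B-\sqrt A)^2}A .$$
By (18), the right side has expectation at most $Cdw$ on $\{R\le a\}$.

The function $\vartheta$ is antisymmetric in its two points, and $U$ is symmetric. Therefore
$$
\mathbb E[\vartheta;R\le a]=\frac12\int_0^a\mathbb E_U\int\big(g^r(z)-g^r(z+rU)\big)\,\vartheta\,dz\,dr .
$$
Factor the difference into a difference and a sum of square roots. The Cauchy–Schwarz inequality bounds the absolute value by
$$\Big(a^2\int J(g^r)\,dr\Big)^{1/2}\big(\mathbb E[\vartheta^2;R\le a]\big)^{1/2}\le Ckdw .$$
Hence $|\mathbb E[e^{\ell_u(R)}-1;R\le a]|\le Ckdw$.

Next apply Lemma 3 to $g^r$ and $\min\{u,n\}+1/n$, and integrate over $r\le a$. The logarithms are bounded below by $-\ell_u^+\ge-2\Lambda$. Fatou's lemma gives $\mathbb E[-\ell_u(R);R\le a]\le ka^2J(f)$. These two estimates and $\Psi\ge0$ prove the claim. For $R=a$, use the same argument with $f$ in place of $g^r$ and no integration in $r$. ∎

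### B. Bound of $\mathbb ED_u$

*1) A crude bound.* Since $W\le F_u(\epsilon)\le1$, (18) gives
$$|D_u|\le|\ln W|+\big|\ln[(2a)^{d_u}u(Z)]\big|+2\ln(1+\Lambda).$$
We have $\mathbb E(|\ln W|-2\ln N)_+\le1/N$ and $2\ln(1+\Lambda)\le1+\Lambda^2$. By (16) and $F_u(a)\le1$,
$$-\ln N-\ln^+\frac{w^{1/\tau}}{u(Z)}\le\ln[(2a)^{d_u}u(Z)]\le-\ell_u(a)\le1+\Psi(\ell_u(a)).$$
By (b), the $\ln^+$ term has mean at most $w/\tau$. Therefore, for every event $\mathcal A$,
$$
\mathbb E[|D_u|;\mathcal A]\le CP(\mathcal A)\ln N+C\mathcal E.\tag{21}
$$

*2) A tail bound.* By (b), (16) and Jensen's inequality,
$$P(R_d>a)\le\mathbb E\big[(W(K/w)^{d/2})^\tau\big]\le kw .$$
Let $1\le t\le d$. By Lemma 4, outside an event of probability $Ckdw/t$, we have $R_t\le a$ and $|\ell_u(R_{\pm t})|<t$ for all three $u$. In that case $F_f(R_{-t})<W<F_f(R_t)$, so $R_{-t}<\epsilon<R_t$. Monotonicity of $F_u$ then gives $|D_u|\le3t$. Thus
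$$
P(|D_u|>3t)\le Ckdw/t\quad(1\le t\le d),\qquad P(\epsilon>a)\le Ckw.\tag{22}
$$
Integrate the first bound, using the trivial bound $1$ for $t\le dw$. Apply (21) on $\{|D_u|>3d\}$. This yields $\mathbb E(|D_u|-3)_+\le C\mathcal E$.

*3) The main part.* Let $\mathcal G=\{\Lambda\le1/4,\ R_d\le a\}$, so that $P(\mathcal G^c)\le Ckdw$. Step 2 gives $\mathbb E[|D_u|;\mathcal G^c]\le C\mathcal E$. Lemma 4 and $|\ell|\le1+e\Psi(\ell)$ give $|\mathbb E[\ell_u(R_0);\mathcal G]|\le C\mathcal E$.

On $\mathcal G$, (19) and the argument of step 2 with $t=1$ show that $\epsilon<a$. Hence $D_u=\ell_u(\epsilon)$ and $|d\ln(\epsilon/R_0)|=|\ell_f(\epsilon)|\le3\Lambda$. It follows that
$$|D_u-\ell_u(R_0)|\le\int_0^a|\ell_u'(r)|\,\mathbf 1\big(|d\ln(r/R_0)|\le3\Lambda\big)\,dr .$$
Given $Z$, the variable $d\ln R_0$ has density at most $k$. By (19),
$$\mathbb E[|D_u-\ell_u(R_0)|;\mathcal G]\le18k\,\mathbb E\Lambda^2 .$$
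Altogether, $|\mathbb ED_u|\le C\mathcal E$.

### C. Bound of $\mathbb E\Delta_x$

We work conditionally on $Z$ until the last step. Write $F=F_f$ and $H=F_{f_X}$. Let $M(r)$ and $M_x(r)$ count the other samples in the joint and marginal cubes of radius $r$. Put
$$\Delta(r)=\psi(M_x(r)+1)-\psi(N)-\ln H(r),$$
so that $\Delta_x=\Delta(\epsilon)$.

*1) A uniform bound.* Applying $H$ to the ordered $x$-distances gives uniform order statistics $V_1<\dots<V_{N-1}$. Set $V_N=1$. Then $V_{\max\{n_x,1\}}\le H(\epsilon)\le V_{n_x+1}$.

Represent $V_j$ as $\Gamma_j/\Gamma_N$, where $\Gamma_j$ are partial sums of independent standard exponential variables. We obtain $|\Delta_x|\le C+2\sup_j|\ln(\Gamma_j/j)|$. Chernoff's bound and a union bound give $\mathbb E|\Delta_x|\le C$.

*2) Integration by parts.* The quantity $\Theta=\mathbb E[\Delta(r);M(r)\ge k]$ depends on $r$ only through $(F,H)$. Let $S\sim\mathrm{Bin}(N-1-k,(H-F)/(1-F))$, and let primes on counts mean that one sample is omitted. Differentiating the multinomial law gives
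$$
\frac{\partial\Theta}{\partial F}=\beta(F)\,\mathbb E[\psi(k+1+S)-\psi(N)-\ln H],
$$
$$
H\frac{\partial\Theta}{\partial H}=(N-1)H\,\mathbb E\frac{\mathbf 1(M'\ge k)}{M_x'+1}-P(M\ge k).
$$
The first term in the second formula is the probability that $M\ge k$ still holds after deleting one of the $M_x$ samples at random. Hence $H\,\partial\Theta/\partial H=-\eta$, where
$$\eta=\mathbb E[k/M_x;M=k]=F\beta(F)\,\mathbb E\frac1{k+S},\qquad 0\le\eta\le F/H .$$

The radius $\epsilon$ has density $\beta(F)F'$. Let $F_x'=F\cdot(d_x/r+\ell_{f,x}')$ be the part of $F'$ due to the $x$-radius. If the $k$-th neighbor lies on the corresponding part of the boundary, then $n_x=k-1+S$. Otherwise $n_x=k+S$. Therefore
$$
\begin{aligned}
\mathbb E[\Delta_x;\epsilon\le a]&=\int_0^a\Big(F'\frac{\partial\Theta}{\partial F}-\eta\frac{F_x'}F\Big)dr\\
&=\mathbb E[\Delta(a);\epsilon\le a]+\int_0^a\eta\,\big(\ell_{f_X}'-\ell_{f,x}'\big)\,dr .
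\end{aligned}\tag{23}
$$
Here we used $H'/H=d_x/r+\ell_{f_X}'$ and $\Theta\to0$ as $r\to0$.

*3) The remaining terms.* Suppose that $H(a)\ge1/N$ and $\Lambda\le1/4$. On $\{\epsilon>a\}$, both $|\Delta_x|$ and $|\Delta(a)|$ are at most $C\ln N$. The formula for the mean of a harmonic number with binomial index gives
$$0\le\mathbb E\Delta(a)=\sum_{j\ge N}\frac{(1-H(a))^j}j\le(1-H(a))^{N-1}\le P(\epsilon>a).$$
Let $\xi=\sup_{r\le a}F(r)/H(r)\le1$. By (19) and (23),
$$
|\mathbb E[\Delta_x\mid Z]|\le CP(\epsilon>a\mid Z)\ln N+6\xi\Lambda+C\,\mathbf 1(\Lambda>1/4).\tag{24}
$$
Step 1 shows that (24) also holds in the excluded cases, because $H(a)<1/N$ implies $P(\epsilon>a\mid Z)\ge1/e$.

*4) Averaging over $Z$.* Let $0<s\le1$. If $\Lambda_{a/s}\le1/4$, then (19) gives
$$\xi\le e^3s^{d_y}F(a/s)/H(a/s)\le e^3s .$$
Thus $P(\xi>e^3s)\le Cdw/s^2$, and so $\mathbb E\xi^2\le Cdw\ln(1/w)$. Average (24), and use (22) and $2\xi\Lambda\le\xi^2+\Lambda^2$. This proves $|\mathbb E\Delta_x|\le C\mathcal E$. The proof for $\Delta_y$ is identical.

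### D. Bound of the variance

We follow the counting argument of [11], keeping track of $d$. Almost surely, a sample is among the $j$ nearest $\ell_\infty$ neighbors of at most $2^dj$ others. Indeed, if two points lie in the same open orthant about the sample, then the farther one is closer to the nearer one than to the sample. The same bound holds in each marginal space.

Now delete one sample. Its own term, and the terms of at most $2^dk$ samples whose radii change, each change by at most $C\ln N$. Any other term $\psi(n_x(i)+1)$ can change only by $1/n_x(i)$. This happens only if the deleted sample is among the $n_x(i)$ nearest $x$-neighbors of sample $i$. These changes sum to at most $2^d(1+\ln N)$, and likewise for $y$.

Replacing one sample therefore changes $\hat I$ by at most $Ck2^d(\ln N)/N$. By the Efron–Stein inequality, the standard deviation of $\hat I$ is at most $Ck2^dN^{-1/2}\ln N$.

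Finally, (16) gives $N\ge w^{-(d+2)/2}$. Since $w\le1/16$ and $d\ge2$, we have $2^dN^{-1/2}\le4w$. The standard deviation is thus at most $C\mathcal E$. Together with (17), this proves (8). ∎
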